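# Strong Well-Posedness of Degenerate Langevin Dynamics for Lipschitz Potentials Weakly Convex in the Noiseless Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nondegenerate noise makes the gradient flow of a Lipschitz potential well posed. Weak convexity of the potential does so without noise. We prove that the two mechanisms can be combined. Let additive Brownian noise act on a subspace, and let the potential be Lipschitz and uniformly weakly convex in the orthogonal directions. Then the Langevin dynamics has a pathwise unique strong solution, and the subgradient Euler scheme converges to it at a polynomial rate whose exponent depends on the time horizon. We assume no continuity of the drift, no hypoellipticity and no structure of the set of kinks. If the potential is also path differentiable, for instance tame, then the Clarke differential inclusion is strongly well posed up to explosion, under local versions of the hypotheses. An example shows that pathwise uniqueness can fail when the drift does not come from a potential.

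## 1 Introduction

We consider the stochastic differential inclusion (SDI)
$$dZ_t\in-\partial^c f(Z_t)\,dt+\Sigma\,dB_t, \tag{1}$$
where $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz, $\partial^c f$ is its Clarke subdifferential and $\Sigma$ is a constant matrix. Difonzo, Kungurtsev and Mareček (2022) proposed (1), with $\Sigma$ a multiple of the identity, as a model for the noisy training of networks with ReLU activations or robust losses. They obtained strong solutions when the drift is piecewise Lipschitz off a $C^3$ hypersurface of positive reach.

In learning, the noise often misses some directions. The process can then stay on a kink for a positive time, its law can be singular, and the set-valued part of the drift matters. Without any noise, the standard condition for uniqueness is weak convexity. We show that this condition is needed only in the directions that the noise misses.

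After a linear change of variables, write $z=(x,y)\in\mathbb R^d\times\mathbb R^m$, with the noise acting on $x$. We study
$$dX_t=-P\,\nabla_xf(X_t,Y_t)\,dt+dB_t,\qquad dY_t\in-\partial_yf(X_t,Y_t)\,dt, \tag{2}$$
where $d\ge1$ and $P$ is an arbitrary constant $d\times d$ matrix. Our hypothesis is the following.

> **(A)** The function $f$ is $L$-Lipschitz, and there is $\rho\ge0$ such that $f(x,\cdot)+\frac\rho2|\cdot|^2$ is convex for every $x$.

The main result, Theorem 11, gives strong existence, pathwise uniqueness and convergence of the Euler scheme for (2) under (A) alone. Both components of the drift may be discontinuous in both variables. Theorem 12 gives existence and uniqueness for (1), up to explosion, when $f$ is path differentiable and satisfies (A) locally.

The obstacle is the mixed block $f_{xy}$ of the Hessian. Noise averages the block $f_{xx}$, and the block $f_{yy}$ is bounded below, but the mixed block has no sign and cannot be averaged in $y$. We combine it with the contraction generated by $f_{yy}$ into one path in a Hilbert space. Since the Hessian is symmetric, Gaussian integration by parts expresses the mean square increments of this path through $\Delta_xf$. Itô's formula then bounds them by the Lipschitz constant.

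Section 2 defines solutions and shows that $\nabla_xf$ exists along them. Section 3 contains the main estimate, a bound on the Jacobian of a smoothed flow. Section 4 proves the two theorems. Section 5 gives applications and counterexamples, and Section 6 discusses the scope of the results.

### 1.1 Related Work

For nondegenerate noise, strong well-posedness with a bounded measurable drift is due to Zvonkin (1974) in dimension one and Veretennikov (1980) in general; see also Davie (2007). These results cover (2) when $m=0$. For monotone drifts no noise is needed (Brézis, 1973). Buckdahn et al. (2015) treat stochastic inclusions whose potential is semiconvex in all variables, and Garrido et al. (2026) treat maximal monotone operators.

The results that we know for degenerate noise and nonmonotone drift require more regularity. Veretennikov (1983) assumes smoothness in the noiseless variables. Chaudru de Raynal (2017) assumes a Hörmander condition and Hölder continuity of order greater than $2/3$ in those variables, and Wang and Zhang (2016) work with Hölder–Dini conditions. Leobacher and Szölgyenyi (2017) allow a jump across a smooth hypersurface to which the noise is transversal. We know of no earlier result that covers (2) under (A) when $d,m\ge1$.

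Several of our tools are classical. Removing a rough integrand through the heat equation is Zvonkin's idea. When $m=0$, Lemma 7 is the $L^2$ case of an estimate of Davie (2007). The isometries in Section 3.1 are a time-dependent form of the dilation of contractions (Sz.-Nagy and Foias, 1970). Proposition 8 uses the dyadic argument of Young integration at its critical exponent, together with the stopping-time proof of the John–Nirenberg inequality. The counterexample in Section 5.2 is modelled on that of Tsirelson (1975).

## 2 Potentials, conservative fields and differentiability along the noise

We write $|\cdot|$ for Euclidean and Hilbert–Schmidt norms, $\|\cdot\|$ for operator norms, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. The symbol $\nabla$ denotes the full gradient in $(x,y)$.

Let $\partial_yf(x,y)$ be the Clarke subdifferential of $f(x,\cdot)$ at $y$. Under (A), it consists of the vectors $w$ such that
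$$f(x,y')\ge f(x,y)+\langle w,y'-y\rangle-\tfrac\rho2|y'-y|^2\qquad\text{for all }y'. \tag{3}$$
It is nonempty, convex and bounded by $L$, and its graph is closed.

Throughout, $B$ is a Brownian motion for a filtration $(\mathcal F_t)$ satisfying the usual conditions. An adapted process $Z=(X,Y)$ is *admissible* if the paths of $Z-(B,0)$ are Lipschitz with a deterministic constant. For $h>0$ put $\kappa(t)=h\lfloor t/h\rfloor$, and for $h=0$ put $\kappa(t)=t$.

**Definition 1.** An *$h$-solution* of (2) is an adapted process
$$X_t=X_0-\int_0^tPv_s\,ds+B_t,\qquad Y_t=Y_0-\int_0^tw_s\,ds,$$
where $v,w$ are progressively measurable and bounded by $L$, and for almost every $(t,\omega)$:

1. $w_t\in\partial_yf(Z_{\kappa(t)})$;
2. $v_t=\nabla_xf(Z_{\kappa(t)})$ whenever $f(\cdot,Y_{\kappa(t)})$ is differentiable at $X_{\kappa(t)}$.

A *solution* is a $0$-solution. It is *strong* if it is adapted to the augmented filtration of $(Z_0,B)$.

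For $h>0$, the subgradient Euler scheme is an $h$-solution, for any adapted choice of subgradients.

We first show that the proviso in condition 2 is harmless. Rademacher's theorem does not suffice, because the exceptional set of $f(\cdot,y)$ depends on $y$, and $Y_t$ depends on the path of $X$.

**Lemma 2.** *Let $\psi:\mathbb R^{d+m}\to\mathbb R$ be Lipschitz, let $Z$ be admissible and let $t>0$. Then $\psi(\cdot,Y_t)$ is almost surely differentiable at $X_t$.*

**Proof.** By Girsanov's theorem we may assume that $X-X_0$ is an $(\mathcal F_s)$-Brownian motion on $[0,t]$. Fix a translate of the dyadic grid of $\mathbb R^d$, and let $Q_k$ be its cube of side $2^{-k}$ containing $X_t$. Let $a(Q,y)$ be the mean of $\nabla_x\psi(\cdot,y)$ over a cube $Q$. By the divergence theorem,
$$|a(Q,y)-a(Q,y')|\le C|y-y'|/\operatorname{side}(Q). \tag{4}$$
For large $k$ put
$$s_k=t-2^{-3k/2},\qquad \mathcal G_k=\mathcal F_{s_k}\vee\sigma(Q_k),\qquad a_k=a(Q_k,Y_{s_k}).$$
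The $\sigma$-fields $\mathcal G_k$ increase. Given $\mathcal G_k$, the law of $X_t$ is a Gaussian of variance $2^{-3k/2}$ conditioned on $Q_k$. Let $\delta_k$ be its total variation distance from the uniform law on $Q_k$. The $L^1$ Poincaré inequality on each cube gives $\mathbb E\delta_k\le C2^{-k}2^{3k/4}$. By (4),
$$\big|\mathbb E[a_{k+1}\mid\mathcal G_k]-a_k\big|\le C(\delta_k+2^{-k/2}).$$
Thus the bounded sequence $a_k$ is an $L^1$-bounded martingale plus an absolutely convergent series. It converges almost surely to some $a_\infty$. Hunt's conditional dominated convergence lemma gives
$$\mathbb E\Big[\sup_{j\ge k}|a_j-a_k|\ \Big|\ \mathcal G_k\Big]\to0\quad\text{almost surely.}$$

Fix $j$. By the last display, (4) and $\delta_k\to0$, the average of $|a(Q,Y_t)-a_\infty|$ over the subcubes $Q\subset Q_k$ of side $2^{-k-j}$ tends to zero almost surely. Rescale $\psi(\cdot,Y_t)|_{Q_k}$ to the unit cube, preserving its Lipschitz constant and subtracting a constant. Every uniform limit of these functions has mean gradient $a_\infty$ on every dyadic subcube, so it is affine. By the Arzelà–Ascoli theorem,
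$$\operatorname*{osc}_{x\in Q_k}\big(\psi(x,Y_t)-\langle a_\infty,x\rangle\big)=o(2^{-k}).$$

Apply this to the grids translated by the vectors in $\{0,1/3\}^d$. Any two of the resulting cubes $Q_k$ share a cube of side $2^{-k}/3$, so $a_\infty$ is the same for all grids. For each $k$, one of these cubes contains the open ball of radius $2^{-k}/6$ around $X_t$. This proves differentiability. ∎

To pass from (2) to (1), we use the following class.

**Definition 3** (Bolte and Pauwels, 2021). A locally Lipschitz function $f$ is *path differentiable* if $\partial^cf$ is a conservative field. This means that for every absolutely continuous curve $\gamma$ and almost every $t$,
$$(f\circ\gamma)'(t)=\langle v,\dot\gamma(t)\rangle\quad\text{for all }v\in\partial^cf(\gamma(t)).$$

Every locally Lipschitz function that is tame, that is, definable in an o-minimal structure, is path differentiable (Davis et al., 2020; Bolte and Pauwels, 2021).

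**Theorem 4** (Alberti and Marchese, 2016, Theorem 1.1(ii)). *Let $z\mapsto V(z)$ be a Borel field of linear subspaces of $\mathbb R^n$ such that every Lipschitz curve satisfies $\dot\gamma\in V(\gamma)$ almost everywhere. For every finite measure $\mu$ there is a Lipschitz function which, at $\mu$-almost every $z$, has no derivative in any direction outside $V(z)$.*

Their statement concerns the decomposability bundle of $\mu$. By the minimality in its definition, that bundle is contained in $V$ at $\mu$-almost every point.

**Proposition 5.** *Let $f$ be path differentiable, and suppose that on every ball it agrees with a function satisfying (A). If $Z$ is admissible and $t>0$, then almost surely*
$$\partial^cf(Z_t)=\{\nabla_xf(Z_t)\}\times\partial_yf(Z_t).$$

**Proof.** By Definition 3, Theorem 4 applies to $V(z)=(\partial^cf(z)-\partial^cf(z))^\perp$. Let $\mu$ be the law of $Z_t$, and apply Lemma 2 to the function given by that theorem. We obtain $\mathbb R^d\times\{0\}\subset V(Z_t)$ almost surely. Hence the $x$-projection of $\partial^cf(Z_t)$ is a single point.

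The Clarke subdifferentials of $f(\cdot,y)$ and $f(x,\cdot)$ lie in the corresponding projections of $\partial^cf(x,y)$ (Clarke, 1990, Theorem 2.3.10). So this point is $\nabla_xf(Z_t)$, and the $y$-projection contains $\partial_yf(Z_t)$. For the reverse inclusion, recall that $\partial^cf$ is the convex hull of limits of gradients, and that $\partial_yf$ has a closed graph and convex values. ∎

## 3 Stability of the Smoothed Flow

Assume (A) until the end of the proof of Theorem 11. Unless stated otherwise, constants depend only on $d,m,L,\rho,\|P\|$. Let $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a small constant, and put $N=\log(1/\varepsilon)$.

Let $H_t=e^{t\Delta_x/2}$ be the heat semigroup in $x$. Suppose that $Z$ is admissible, $b$ is the time derivative of $Z-(B,0)$, and $G$ is smooth with derivatives of polynomial growth. Itô's formula gives
$$\mathbb E[G(Z_t)\mid\mathcal F_s]=H_{t-s}G(Z_s)+\mathbb E\Big[\int_s^t\langle\nabla H_{t-r}G(Z_r),b_r\rangle\,dr\ \Big|\ \mathcal F_s\Big]. \tag{5}$$

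Let $\phi$ be the convolution in $y$ of $H_{\varepsilon^2}f$ with a smooth probability density supported in the ball of radius $\varepsilon^2$. Then $\phi$ satisfies (A), all its derivatives of positive order are bounded, and
$$|\nabla_x^j\nabla H_r\phi|\le C_j(r+\varepsilon^2)^{-j/2}\qquad(j\ge0,\ r\ge0). \tag{6}$$

Let $\Psi_{s,t}$ be the stochastic flow of (2) with $\phi$ in place of $f$, and let $\mathbb P_z$ be the law of its trajectory from $z$. Let $\mathbb Q_z$ be the corresponding law when $P=0$. Under $\mathbb Q_z$, the process $X$ is a Brownian motion and $\dot Y=-\nabla_y\phi(Z)$. Both families of laws are strong Markov. By Girsanov's theorem, on the time interval $[0,1]$ the density of $\mathbb P_z$ has $L^2(\mathbb Q_z)$ norm at most $C$.

The Jacobian $J_t=\nabla\Psi_{0,t}(z)$ solves
$$\dot J_t=-\begin{pmatrix}P\phi_{xx}&P\phi_{xy}\\ \phi_{yx}&\phi_{yy}\end{pmatrix}(Z_t)\,J_t,\qquad J_0=I. \tag{7}$$

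### 3.1 The mixed block

Fix a continuous path $Z$ on $[0,1]$. Put $S_u=\phi_{yy}(Z_u)+\rho I$, which is positive semidefinite. For $r\le u$, define $D_{r,u}$ by $\partial_uD_{r,u}=-S_uD_{r,u}$ and $D_{r,r}=I$.

Let $\mathcal H=L^2([0,1];\mathbb R^m)\oplus\mathbb R^m$, and define $\Pi_r:\mathbb R^m\to\mathcal H$ by
$$\Pi_r\eta=\Big(u\mapsto\mathbf 1_{u>r}(2S_u)^{1/2}D_{r,u}\eta,\ \ D_{r,1}\eta\Big).$$
For $r\le r'\le u$ we have
$$\partial_u\langle D_{r,u}\eta,D_{r',u}\eta'\rangle=-2\langle S_uD_{r,u}\eta,D_{r',u}\eta'\rangle.$$
Integration over $[r',1]$ gives
$$\Pi_{r'}^*\Pi_r=D_{r,r'}\qquad(r\le r'). \tag{8}$$
In particular, every $\Pi_r$ is an isometry. Define
$$W_t=\int_0^t\Pi_r\,\phi_{yx}(Z_r)\,dr:\ \mathbb R^d\to\mathcal H.$$
Since $\phi_{xy}=\phi_{yx}^{\top}$, equation (8) gives
$$\langle\dot W_r,\dot W_u\rangle=\operatorname{tr}\big(\phi_{xy}(Z_u)D_{r,u}\phi_{yx}(Z_r)\big)\qquad(r\le u). \tag{9}$$
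The path $W$ is not adapted. However, (9) shows that $|W_t-W_s|$ is a time-homogeneous functional of $Z|_{[s,t]}$, so the Markov property applies to it.

**Lemma 6.** *There is a constant $t_0\in(0,1]$ such that $\mathbb E_{\mathbb Q_z}|W_t|^2\le Ct$ for all $z$ and $t\le t_0$.*

**Proof.** Work under $\mathbb Q_z$ with $z=(x_0,y_0)$, and put $g(x,y)=\phi(x,y)-\phi(x,y_0)$.

Perturb the Brownian path to $X_r+\theta re_i$. The derivative of $Y_u$ at $\theta=0$ is
$$-\int_0^ure^{\rho(u-r)}D_{r,u}\phi_{yx}(Z_r)e_i\,dr.$$
Differentiate the Cameron–Martin formula for $\partial_{x_i}g(Z_u)$ at $\theta=0$, and sum over $i$. Using $g_{xy}=\phi_{xy}$ and (9), we obtain
$$\mathbb E\,G(Z_u)=u\,\mathbb E\Delta_xg(Z_u)-\mathbb E\int_0^ure^{\rho(u-r)}\langle\dot W_r,\dot W_u\rangle\,dr,$$
where $G=\langle x-x_0,\nabla_xg\rangle$. Multiply by $2e^{-2\rho u}$ and integrate over $[0,t]$. Since $\min(r,u)=\int_0^t\mathbf 1_{s<r}\mathbf 1_{s<u}\,ds$, the result is
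$$\int_0^t\mathbb E\Big|\int_s^te^{-\rho r}\,dW_r\Big|^2ds=2\int_0^te^{-2\rho u}\big(u\,\mathbb E\Delta_xg(Z_u)-\mathbb EG(Z_u)\big)\,du. \tag{10}$$

We claim that the right side is at most $Ct^2$. The function $a(u)=\mathbb Eg(Z_u)$ satisfies $|a(u)|\le L^2u$, and Itô's formula gives
$$\tfrac12\mathbb E\Delta_xg(Z_u)=a'(u)+\mathbb E|\nabla_y\phi(Z_u)|^2.$$
Integration by parts in $u$ bounds the first contribution by $Ct^2$. For the second, note that $G(\cdot,y_0)=0$ and
$$H_rG=\langle x-x_0,\nabla_xH_rg\rangle+r\Delta_xH_rg.$$
Thus $|\nabla_yH_rG|\le C(1+|x-x_0|r^{-1/2})$ by (6). Formula (5) gives
$$|\mathbb EG(Z_u)|\le C\int_0^u\Big(1+\sqrt{r/(u-r)}\Big)dr\le Cu,$$
which proves the claim.

Choose $t_0$ with $\rho t_0e^{\rho t_0}\le1/4$. Let $K$ be the supremum of $t^{-1/2}\|W_t\|_2$ over all $z$ and $0<t\le t_0$. It is finite by (6). The Markov property gives $\|W_r-W_s\|_2\le K\sqrt{r-s}$ for $s\le r\le t_0$.

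By (10), there is $s\le t/4$ such that $\|\int_s^te^{-\rho r}dW_r\|_2\le C\sqrt t$. Moreover,
$$\int_s^te^{-\rho r}dW_r=e^{-\rho t}(W_t-W_s)+\rho\int_s^te^{-\rho r}(W_r-W_s)\,dr.$$
Hence $\|W_t-W_s\|_2\le(C+K/4)\sqrt t$. Adding $\|W_s\|_2\le K\sqrt t/2$ gives $K\le C+3K/4$, so $K\le4C$. ∎

### 3.2 The noisy block

Put $M_t=\int_0^t\phi_{xx}(Z_s)\,ds$.

**Lemma 7.** *For all $z$ and $t\le N^{-2}$, we have $\mathbb E_{\mathbb Q_z}|M_t|^2\le Ct$.*

**Proof.** Fix $t$ and $z=(x_0,y_0)$. Split $\phi=\phi_0+\phi_1+\phi_2$, where
$$\phi_0(x,y)=H_{t^2}\phi(x,y_0),\qquad\phi_1=H_{t^2}\phi-\phi_0,\qquad\phi_2=\phi-H_{t^2}\phi.$$
For each of these functions $\psi$, put $U_s=\int_0^{t-s}H_r\psi\,dr$. Itô's formula gives
$$\int_0^t\nabla_x^2\psi(Z_s)\,ds=\nabla_x^2U_0(z)+\int_0^t\nabla_y\nabla_x^2U_s(Z_s)\,dY_s+\int_0^t\nabla_x^3U_s(Z_s)\,dX_s.$$
By (6),
$$|\nabla_x^2U_s|\le C\sqrt t,\qquad|\nabla\nabla_x^2U_s|\le CN. \tag{11}$$
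The first two terms are therefore bounded by $C(\sqrt t+tN)\le C\sqrt t$. It remains to prove
$$\int_0^t\mathbb E|\nabla_x^3U_s(Z_s)|^2\,ds\le Ct. \tag{12}$$

For $\psi=\phi_1$, use $|Y_s-y_0|\le Lt$ and (6). They give
$$|\nabla_x^3U_s(Z_s)|\le Ct\int_0^\infty(r+t^2)^{-3/2}dr\le C,$$
so (12) holds.

For the other two functions, let $w=\partial_{x_k}U_s$. We use the identity
$$|\nabla_x^2w|^2=(\Delta_xw)^2+\Delta_x|\nabla_xw|^2-\sum_{i,j}\partial_{x_i}\partial_{x_j}(\partial_{x_i}w\,\partial_{x_j}w).$$
Here $\Delta_xw=2(H_{t-s}-I)\partial_{x_k}\psi$ is bounded by $C$. Thus (12) follows once we show, for every product $q$ of two entries of $\nabla_x^2U_s$, that
$$\big|\mathbb E\nabla_x^2q(Z_s)\big|\le C(t/s)^{3/4}. \tag{13}$$

Let $\psi=\phi_0$. By (6) and interpolation, the $1/2$-Hölder seminorm of $\nabla_x^2U_s$ is at most $C\int_0^tr^{-3/4}dr\le Ct^{1/4}$. By (11), that of $q$ is at most $Ct^{3/4}$. Since $q$ does not depend on $y$, we have $\mathbb E\nabla_x^2q(Z_s)=\nabla_x^2H_sq(z)$. This gives (13).

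Let $\psi=\phi_2$. Then
$$U_s=\int_0^{t^2}(H_r-H_{r+t-s})\phi\,dr,$$
so $|\nabla_x^2U_s|\le Ct$. With (11), this gives $|\nabla q|\le CtN$. From (6) we also have the crude bound $|\nabla_y\nabla_x^2q|\le C\varepsilon^{-4}$. Apply (5) and split the integral at $r=\varepsilon^4$:
$$\big|\mathbb E\nabla_x^2q(Z_s)\big|\le\frac{CtN}{\sqrt s}+C\int_0^s\min\Big(\frac{tN}r,\varepsilon^{-4}\Big)dr\le C\sqrt{t/s}+C(1+tN^2).$$
Since $tN^2\le1$, this proves (13). ∎

### 3.3 Growth of the Jacobian

The paths $M$ and $W$ have increments of order $\sqrt t$, which is the critical regularity for Young integration. We shall lose a bounded factor at each of about $N$ dyadic scales.

**Proposition 8.** *There is a constant $C_*>0$ such that, for all $z$ and $T>0$,*
$$\mathbb E_{\mathbb P_z}\sup_{t\le T}\|J_t\|\le C\varepsilon^{-C_*T}.$$

**Proof.** We use the following observation twice. Let $n_{s,t}\ge0$ be a time-homogeneous functional of $Z|_{[s,t]}$, continuous in $(s,t)$, with $n_{s,s}=0$ and $n_{s,u}\le n_{s,t}+n_{t,u}$. Put $n_t^*=\sup_{s\le t}n_{0,s}$. The strong Markov property at the times when $n_{0,\cdot}$ reaches $\lambda,2\lambda,\dots$ shows that
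$$\sup_z\mathbb P_z(n_t^*\ge\lambda)\le\tfrac12\quad\Longrightarrow\quad\sup_z\mathbb P_z(n_t^*\ge j\lambda)\le2^{-j}\quad(j\in\mathbb N). \tag{14}$$

*Step 1: oscillations of $M$ and $W$.* Take $n_{s,t}=|M_t-M_s|+|W_t-W_s|$, and let $t\le N^{-2}$. For small $\varepsilon_0$ we have $N^{-2}\le t_0$. Lemmas 6 and 7 and the Girsanov bound give $\mathbb E_{\mathbb P_z}n_{0,s}\le C_1\sqrt t$ for all $z$ and $s\le t$.

Let $\sigma$ be the first time that $n_{0,\cdot}$ reaches $4C_1\sqrt t$, capped at $t$. Since $n_{0,\sigma}\le n_{0,t}+n_{\sigma,t}$, we have $\mathbb En_{0,\sigma}\le2C_1\sqrt t$. So (14) applies with $\lambda=4C_1\sqrt t$, and
$$\mathbb E_{\mathbb P_z}(n_t^*)^2\le Ct. \tag{15}$$

*Step 2: removal of the block $\phi_{yy}$.* Put $(\xi_t,\eta_t)=e^{-\rho t}J_t(\xi_0,\eta_0)$ and $\zeta_t=\Pi_0\eta_0-\int_0^t\dot W_r\xi_r\,dr$. Variation of constants in (7), together with (8), gives $\eta_t=\Pi_t^*\zeta_t$. Hence $\phi_{xy}(Z_t)\eta_t=\dot W_t^*\zeta_t$, and
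$$\frac d{dt}\binom\xi\zeta=-\dot\Gamma_t\binom\xi\zeta,\qquad\Gamma_t=\begin{pmatrix}PM_t+\rho tI&PW_t^*\\ W_t&0\end{pmatrix}.$$
Let $A_E$ be the propagator of this equation on $\mathbb R^d\oplus\mathcal H$ over an interval $E$. Since the $\Pi_t$ are isometries,
$$\|J_t\|\le e^{\rho t}\|A_{[0,t]}\|.$$
The path $\Gamma$ is Lipschitz with constant $\Lambda=C/\varepsilon$. Let $\gamma_E$ be its oscillation on $E$ in operator norm. By (15) and the Markov property, $\mathbb E\gamma_E^2\le C|E|$ when $|E|\le N^{-2}$.

*Step 3: the dyadic expansion.* Let $\tau=cN^{-2}$, where the constant $c\le1$ is chosen below. Consider the dyadic subintervals of $[0,\tau]$ of generations $0,\dots,k$, with $k=\lceil3N\rceil$. The shortest have length $\ell\le\varepsilon^2$. Write $\Gamma_E$ for the increment of $\Gamma$ on $E$, and put
$$R_E=A_E-I+\Gamma_E,\qquad\omega(E)=\Lambda^2\ell|E|+\sum_{E'\subsetneq E}\gamma_{E'}^2,$$
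where the sum runs over these dyadic intervals. On a shortest interval, $\|R_E\|\le e^{\Lambda\ell}-1-\Lambda\ell\le\Lambda^2\ell^2$. If $E$ has consecutive halves $E_1,E_2$, then
$$R_E=R_{E_1}+R_{E_2}+(A_{E_2}-I)(A_{E_1}-I).$$
Iterating, and using $\|A_{E'}-I\|\le\gamma_{E'}+\|R_{E'}\|$, we get
$$\|R_E\|\le\omega(E)+\sum_{E'\subsetneq E}\|R_{E'}\|^2.$$

Put $\bar\omega=\omega([0,\tau])$, and suppose that $4k\bar\omega\le1$. Within one generation, the numbers $\omega(E')$ with $E'\subset E$ sum to at most $\omega(E)$. Induction from the shortest intervals therefore gives
$$\|R_E\|\le\omega(E)+4k\,\omega(E)^2\le2\omega(E).$$
The same argument applies to the stopped path $\Gamma_{\cdot\wedge t}$, whose oscillations are no larger. Consequently,
$$\sup_{t\le\tau}\|A_{[0,t]}\|\le1+\gamma_{[0,\tau]}+2\bar\omega\qquad\text{if }4k\bar\omega\le1.$$

*Step 4: moments.* We have $\mathbb E\bar\omega\le CN\tau$ and $\mathbb E\gamma_{[0,\tau]}^2\le C\tau$. Choose $c$ so small that each of the events $\{4k\bar\omega>1\}$ and $\{\gamma_{[0,\tau]}>1/N\}$ has probability at most $1/4$. Outside these events, $\sup_{t\le\tau}\log\|J_t\|<C_2/N$.

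Apply (14) with $\lambda=C_2/N$, taking for $n_{s,t}$ the positive part of the logarithm of the norm of the propagator of (7). For small $\varepsilon_0$, summing the tails gives
$$\sup_z\mathbb E_{\mathbb P_z}\sup_{t\le\tau}\|J_t\|\le1+C/N.$$
By submultiplicativity and the Markov property, the expectation on $[0,T]$ is at most $(1+C/N)^{\lceil T/\tau\rceil}\le Ce^{C_*NT}$. ∎

Fix $T_0=\min\{1,1/(16C_*)\}$. Integrating the Jacobian along a segment gives
$$\mathbb E\sup_{s\le t\le s+T_0}|\Psi_{s,t}(z)-\Psi_{s,t}(z')|\le C\varepsilon^{-1/16}|z-z'|. \tag{16}$$

## 4 Existence and Uniqueness of Strong Solutions

The bound (16) diverges as $\varepsilon\to0$. We now show that the smoothing error vanishes faster. We set $\nabla_xf=0$ at points where it does not exist.

### 4.1 Comparison with the smoothed flow

**Lemma 9.** *Let $Z$ be admissible, $0\le h\le\varepsilon^3$ and $s\ge0$. With suprema taken over $t\in[s,s+\varepsilon]$,*
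$$\Big\|\sup_t\Big|\int_s^t(\nabla_xf-\nabla_x\phi)(Z_{\kappa(r)})\,dr\Big|\Big\|_2\le C\varepsilon^{5/4},\qquad\Big\|\sup_t\Big|\int_s^t(f-\phi)(Z_r)\,dr\Big|\Big\|_2\le C\varepsilon^{9/4}.$$
*Here $C$ also depends on the Lipschitz constant of $Z-(B,0)$.*

**Proof.** The convolution in $y$ changes $H_{\varepsilon^2}f$ by at most $C\varepsilon^2$, and its $x$-gradient by at most $C\varepsilon$. We may therefore replace $f-\phi$ by $g=f-H_{\varepsilon^2}f$.

Let $G_u$ denote either $\nabla_xH_ug$ or $\varepsilon^{-1}H_ug$. Since $H_ug=-\frac12\int_u^{u+\varepsilon^2}\Delta_xH_rf\,dr$, in both cases
$$|G_u|\le C\min(1,\varepsilon u^{-1/2}),\qquad\operatorname{Lip}(G_u)\le Cu^{-1/2}.$$
Put $\sigma=\varepsilon^{3/2}$. Apply (5) to $G_\delta$, using a mollification in $y$ that is then removed. For $r\ge\sigma$, we get
$$\big|\mathbb E[G_\delta(Z_r)\mid\mathcal F_{r-\sigma}]\big|\le C(\varepsilon\sigma^{-1/2}+\sigma^{1/2})\le C\varepsilon^{1/4}.$$
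As $\delta\to0$, we have $H_\delta g\to g$ everywhere, and $\nabla_xH_\delta g\to\nabla_xg$ wherever $g$ is differentiable in $x$. Lemma 2 allows us to pass to the limit.

Let $\beta_r$ be either $\nabla_xg(Z_{\kappa(r)})$ or $\varepsilon^{-1}g(Z_r)$. It is adapted and bounded by $C$. Since $h\le\sigma$, we have shown that
$$\big|\mathbb E[\beta_r\mid\mathcal F_{r-2\sigma}]\big|\le C\varepsilon^{1/4}\qquad(r\ge2\sigma).$$

Cut $[s,s+\varepsilon]$ into $O(\varepsilon/\sigma)$ blocks of length $2\sigma$. From the integral of $\beta$ over each block except the first, subtract its conditional expectation at the start of the preceding block. The subtracted terms total at most $C\varepsilon^{5/4}$. The remainders are bounded by $C\sigma$. Those of even index form a martingale difference sequence, and so do those of odd index. Doob's inequality gives
$$\Big\|\sup_t\Big|\int_s^t\beta_r\,dr\Big|\Big\|_2\le C\big(\sigma+\varepsilon^{5/4}+\sqrt{\varepsilon\sigma}\big)\le C\varepsilon^{5/4}.\qquad∎$$

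**Proposition 10.** *Let $Z$ be an $h$-solution with $0\le h\le\varepsilon^3$. For every $s\ge0$,*
$$\mathbb E\sup_{s\le t\le s+T_0}|Z_t-\Psi_{s,t}(Z_s)|\le C\varepsilon^{1/16}.$$

**Proof.** First consider $t\in[s,s+\varepsilon]$, and put $Z'_t=\Psi_{s,t}(Z_s)$. Note that $\|Z_r-Z_{\kappa(r)}\|_2\le C\varepsilon^{3/2}$.

By Lemma 2, $v_r=\nabla_xf(Z_{\kappa(r)})$ for almost every $(r,\omega)$ with $r\ge h$. The map $\nabla_x\phi$ is $C/\varepsilon$-Lipschitz. So Lemma 9 gives
$$|X_t-X'_t|\le A_1+\frac C\varepsilon\int_s^t|Z_r-Z'_r|\,dr,\qquad\|A_1\|_2\le C\varepsilon^{5/4}, \tag{17}$$
with $A_1$ independent of $t$.

For the second component, apply (3) to $f$ at $Z_{\kappa(t)}$ and to $\phi$ at $(X_t,Y'_t)$. Since $\nabla_y\phi$ is $C/\varepsilon$-Lipschitz in $x$, we obtain
$$\langle w,Y'-Y\rangle\le f(X,Y')-f(X,Y)+\rho|Y-Y'|^2+C|Z-Z_\kappa|,$$
$$\langle\nabla_y\phi(Z'),Y-Y'\rangle\le\phi(X,Y)-\phi(X,Y')+\frac C\varepsilon|Z-Z'|^2.$$
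Adding these inequalities gives
$$\frac12\frac d{dt}|Y-Y'|^2\le(f-\phi)(X,Y')-(f-\phi)(X,Y)+\frac C\varepsilon|Z-Z'|^2+C|Z-Z_\kappa|.$$
Set $Y'=Y$ before time $s$. Then both $(X,Y)$ and $(X,Y')$ are admissible, and Lemma 9 gives
$$|Y_t-Y'_t|^2\le A_2+\frac C\varepsilon\int_s^t|Z_r-Z'_r|^2\,dr,\qquad\mathbb EA_2\le C\varepsilon^{9/4}. \tag{18}$$
Square (17), add (18), and apply Gronwall's lemma on an interval of length $\varepsilon$. Taking square roots yields
$$\mathbb E\sup_{s\le t\le s+\varepsilon}|Z_t-\Psi_{s,t}(Z_s)|\le C\varepsilon^{9/8}. \tag{19}$$

Now put $s_j=s+j\varepsilon$. Let $Z^j$ follow $Z$ until time $s_j$, and the flow $\Psi$ afterwards. The processes $Z^j$ and $Z^{j+1}$ agree until $s_j$, and (19) compares them on $[s_j,s_{j+1}]$. After $s_{j+1}$ they follow the same flow, which is independent of $\mathcal F_{s_{j+1}}$. By (16),
$$\mathbb E\sup_{s\le t\le s+T_0}|Z^{j+1}_t-Z^j_t|\le C\varepsilon^{9/8-1/16}.$$
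Summing over $0\le j<\lceil T_0/\varepsilon\rceil$ proves the claim. ∎

### 4.2 The main theorems

**Theorem 11.** *Let $f$ satisfy (A), and let $P$ be any constant matrix. For every $\mathcal F_0$-measurable initial value, (2) has a strong solution, and any two solutions with this initial value and the same Brownian motion are indistinguishable.*

*Moreover, let $Z$ be an $h$-solution and $Z'$ an $h'$-solution driven by the same Brownian motion. Suppose that $\delta=\mathbb E|Z_0-Z_0'|+h+h'\le1$. Then, for every $T>0$,*
$$\mathbb E\sup_{t\le T}|Z_t-Z'_t|\le C_T\,\delta^{\alpha},\qquad\alpha=\tfrac13\,16^{-\lceil T/T_0\rceil}. \tag{20}$$
*Here $T_0$ depends only on $d,m,L,\rho,\|P\|$, and $C_T$ depends also on $T$.*

**Proof.** Put $e_j=\mathbb E\sup_{t\le jT_0}|Z_t-Z'_t|+(h+h')^{1/3}$. If $e_j<\varepsilon\le\varepsilon_0$, Proposition 10 and (16) give
$$e_{j+1}\le e_j+C\varepsilon^{1/16}+C\varepsilon^{-1/16}e_j.$$
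Letting $\varepsilon\downarrow e_j$ yields $e_{j+1}\le Ce_j^{1/16}$. If $e_j\ge\varepsilon_0$ and $jT_0\le T$, the same inequality holds with a constant $C_T$, because the drifts are bounded. Since $e_0\le2\delta^{1/3}$, iteration proves (20). The case $\delta=0$ is pathwise uniqueness.

For existence, let $Z^h$ be the Euler scheme from $Z_0$ that uses the element of least norm of $\partial_yf$. It is adapted to the filtration of $(Z_0,B)$. By (20), $Z^h$ converges to a process $Z$ as $h\to0$. Along a subsequence, the convergence is almost surely uniform on compact intervals. The limit is admissible and adapted to the augmented filtration of $(Z_0,B)$.

Along this subsequence, $w^h=-\dot Y^h$ converges weakly in $L^2(0,T)$ to $w=-\dot Y$, for almost every path. Write (3) at $Z^h_{\kappa(r)}$ with a rational $y'$, integrate over a time interval, and pass to the limit. Lebesgue's differentiation theorem gives $w_t\in\partial_yf(Z_t)$ for almost every $t$.

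Finally, consider the integrals
$$\int_0^t\nabla_xf(Z^h_{\kappa(r)})\,dr\qquad\text{and}\qquad\int_0^t\nabla_xf(Z_r)\,dr.$$
By Lemma 9, replacing $f$ with $\phi$ changes each of them by at most $C_T\varepsilon^{1/4}$ in $L^2$, uniformly in $t\le T$ and $h\le\varepsilon^3$. The function $\nabla_x\phi$ is bounded and continuous. Letting first $h\to0$ and then $\varepsilon\to0$ gives
$$X_t=X_0-\int_0^tP\nabla_xf(Z_r)\,dr+B_t.$$
Thus $Z$ is a strong solution. ∎

We return to the inclusion. A *maximal solution* of (1) is a continuous adapted process
$$Z_t=z-\int_0^tu_s\,ds+\Sigma B_t,\qquad t<\tau_\infty.$$
Here $u$ is progressively measurable, $u_t\in\partial^cf(Z_t)$ almost everywhere, and $\tau_\infty$ is the limit of the exit times $\tau_R$ from the balls of radius $R$.

**Theorem 12.** *Let $f:\mathbb R^n\to\mathbb R$ be path differentiable, for instance locally Lipschitz and tame. Let $\Sigma\ne0$ be a constant matrix. Suppose that for every ball there is $\rho\ge0$ such that $f+\frac\rho2|\cdot|^2$ is convex on each segment in that ball orthogonal to the range of $\Sigma$.*

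*Then (1) has a pathwise unique strong maximal solution from every initial point. It is global if, for some constant $K$,*
$$\langle u,z\rangle\ge-K(1+|z|^2)\qquad\text{for all }z\text{ and all }u\in\partial^cf(z). \tag{21}$$

**Proof.** Choose orthonormal coordinates in which the range of $\Sigma$ is $\mathbb R^d\times\{0\}$. Then $\Sigma B=(A\tilde B,0)$, where $A$ is symmetric positive definite and $\tilde B$ is a $d$-dimensional Brownian motion. Substitute $x=A\tilde x$. This preserves path differentiability and weak convexity in $y$. After renaming, (1) becomes
$$dZ_t\in-\operatorname{diag}(P,I)\,\partial^cf(Z_t)\,dt+(dB_t,0),\qquad P=A^{-2}.$$

Let $\chi\ge0$ be smooth, compactly supported, and equal to one near the closed ball of radius $R$. The function $f_R=\chi f$ is Lipschitz. By the product rule, its distributional Hessian in $y$ is bounded below, so it satisfies (A). Let $Z^R$ be the solution of (2) for $f_R$. By Proposition 5 and Fubini's theorem, $Z^R$ solves the inclusion until it leaves the ball.

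Conversely, let $Z$ solve the inclusion until its exit time $\tau_R$. Continue it after $\tau_R\wedge R$ by the solution of (2) for $f_R$, using the shifted Brownian motion. The resulting process is admissible, so by Proposition 5 it solves (2) for $f_R$. By Theorem 11 it equals $Z^R$.

This proves uniqueness. It also shows that the processes $Z^R$ are consistent up to their exit times, so they define a strong maximal solution. Under (21), Itô's formula for $|Z|^2$ in the original coordinates and Gronwall's lemma exclude explosion. ∎

## 5 Illustration

### 5.1 Neural Networks and Latent Variable Models

Consider a ReLU network without biases, with $k$ layers, hidden weights $x$ and output weights $y$. Its prediction $p_i(x,y)$ on the $i$-th sample is linear in $y$ and positively homogeneous of degree $k$ in $z=(x,y)$. Let
$$f(z)=\sum_i\ell_i(p_i(z))+\mathcal R(z),$$
where the losses $\ell_i$ and the penalty $\mathcal R$ are finite, convex, nonnegative and definable in one o-minimal structure. This includes the absolute, Huber, hinge, squared and logistic losses, with $\ell_1$ or $\ell_2$ penalties.

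The function $f$ is tame, locally Lipschitz and convex in $y$. At a point of differentiability, differentiating $\lambda\mapsto f(\lambda z)$ and using convexity gives
$$\langle\nabla f(z),z\rangle\ge-k\sum_i\ell_i(0)-\mathcal R(0).$$
This bound passes to $\partial^cf$, so (21) holds. By Theorem 12, training with nondegenerate additive noise on the hidden weights and none on the output weights has a unique global strong solution, for every data set and initialization.

Systems of the form (2) also arise in latent variable models. Particle gradient descent (Kuntz et al., 2023) moves the latent variables $x^1,\dots,x^K$ by Langevin dynamics and the parameter $y$ by a noiseless gradient flow. After rescaling $x$, this is (2) with $f=K^{-1}\sum_jU(x^j,y)$ and $P$ a multiple of the identity. Theorem 11 applies whenever $U$ satisfies (A).

### 5.2 The Role of the Hypotheses

Weak convexity in $y$ cannot be replaced by Hölder continuity of the gradient. If $f=-|y|^{1+\theta}$ near the origin, with $0<\theta<1$, the equation for $Y$ has several solutions from zero.

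Path differentiability cannot be dropped from Theorem 12. Let $E\subset\mathbb R$ and its complement have positive measure in every interval. Then $f(x)=\int_0^x\mathbf 1_E$ has $\partial^cf\equiv[0,1]$, so (1) has many solutions even with nondegenerate noise.

The potential itself is also needed.

**Example 13.** We construct an autonomous system with bounded Borel drift whose noiseless part is one-sided Lipschitz in the noiseless variables, and for which pathwise uniqueness fails locally.

Let $I_k=[2^{-k},2^{1-k})$ for $k\ge1$. For $i\in\{0,1\}$, choose Lipschitz functions $r_i\ge0$ and $a_i$, supported respectively in the first and second halves of the intervals $I_k$ with $k\equiv i\pmod2$. For these $k$, require
$$\int_{I_k}a_i=0,\qquad\mu_k:=\int_{I_k}t\,a_i(t)\,dt>0,\qquad\int_{I_k}r_i\ge\int_0^{2^{-k}}|a_i|.$$
Rescaled bumps of height proportional to $2^{-k}$ have these properties. Let $c(x)$ be the projection of $x$ onto $[-1,1]$. Starting at the origin, consider
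$$dX=b\,dt+dB,\qquad\dot S=1,\qquad\dot Y^i\in a_i(S)c(X)-r_i(S)\,\partial|Y^i|\quad(i=0,1).$$
For $S\in I_k$, set $b=(-1)^{\lfloor Y^j/(2\mu_{k+1})\rfloor}$ with $j\equiv k+1\pmod2$. Elsewhere set $b=0$.

The process $Y$ is a nonanticipative functional of $X$, so Girsanov's theorem gives a weak solution. On $I_k$ the coordinate $Y^j$ is frozen, so $b$ has a constant value $\beta_k\in\{-1,1\}$. The other coordinate $Y^i$ is reset to zero during the first half of $I_k$. At the end of $I_k$ it equals $\int_{I_k}a_i\,c(X)\,dt$.

Put $X'_t=B_t-\int_0^tb\,ds$, and let $Y'$ be the corresponding functional of $X'$. Work until time one, or until $|X|$ or $|X'|$ first reaches one. On $I_k$, the difference $X-X'$ is affine with slope $2\beta_k$. Hence $Y^i-Y'^i=2\beta_k\mu_k$ at the end of $I_k$. On the next interval $I_{k-1}$, the drift computed from $Y'$ is therefore exactly $-b$. Thus $(X',Y',S)$ is a second solution with the same Brownian motion and the same initial point.

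## 6 Discussion and Implications

Under (A), noise in some variables and weak convexity in the others make the Langevin dynamics of a Lipschitz potential strongly well posed. Example 13 shows that this does not follow from the two classical hypotheses alone. The additional input is the symmetry of the Hessian, which makes the left side of (10) a sum of squares. For tame potentials, no condition on the exceptional set is needed, and the noise may be tangent to it.

The exponent in (20) is small and decreases with the time horizon. We do not claim that it is optimal, and we have not proved Lipschitz dependence on the initial point. The decrease comes from Step 3 of Proposition 8, which uses no cancellation between dyadic scales. The proof also uses that $\Sigma$ is constant. Noise whose range varies with the state, as it does for minibatch gradients, is not covered.
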